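\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25.5mm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\mb}{\mathbf}
\newcommand{\gf}{\mathrm{GF}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Generalized Column Subset Selection over $\gf(2)$:\\
The Optimal Ratio Is Given by Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dan, Hansen, Jiang, Wang and Zhou showed that linear combinations of $k$ columns of a binary matrix can approximate it within a factor of about $k/2$ of the best rank-$k$ error over $\gf(2)$, and no better in general. For the Boolean semiring they introduced Generalized Column Subset Selection (GCSS), in which Boolean functions are applied entrywise to the selected columns. We ask what GCSS can achieve over $\gf(2)$.

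The answer is determined by the capacity of the binary symmetric channel. With $m>k$ columns, the approximation ratio is at most $1/(2p)$, where $p<1/2$ solves $1-h(p)=k/m$ and $h$ is the binary entropy function. This bound is asymptotically tight whenever it is $o(k)$. Thus $2k$ columns give ratio $4.55$, and $(2\ln 2+o(1))k/\eps^2$ columns give ratio $1+\eps$. A deterministic algorithm finds the columns and the reconstruction in polynomial time, for all $k$.

As is customary when more than $k$ columns are selected, the reconstruction may have rank above $k$. If rank $k$ is required, we show that the number of columns beyond the first $k$ grows by at most a constant factor, which tends to $1$ for large ratios. Over the Boolean semiring, in contrast, a finite ratio requires exactly $2^k-1$ columns.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mb A\in\zo^{d\times n}$ be a data matrix with columns $\mb a_1,\dots,\mb a_n$. Its optimal rank-$k$ approximation error is
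\begin{equation}\label{eq:opt}
\OPT_k:=\min_{\mb U\in\zo^{d\times k},\ \mb V\in\zo^{k\times n}}|\mb A-\mb U\mb V|.
\end{equation}
Here $|\cdot|$ counts non-zero entries, so it is the squared Frobenius norm. Products are over $\gf(2)$ unless the Boolean semiring is named.

In Column Subset Selection (CSS) one keeps a few columns of $\mb A$, reconstructs the other columns from them, and compares the error with $\OPT_k$. For real matrices the value of each additional column is well understood. Guruswami and Sinop \cite{GS} showed that projecting onto $m\ge k$ suitable columns gives the ratio
\begin{equation}\label{eq:real}
\frac{m+1}{m+1-k}
\end{equation}
in squared Frobenius norm, and that this trade-off is optimal up to lower order terms. Their reconstruction is not restricted to rank $k$. The restricted version is treated in \cite{BDM}.

For binary matrices, Dan et al.\ \cite{Dan} proved that the optimal ratio of CSS with $k$ columns over $\gf(2)$ is $\frac k2+1+\frac{k}{2(2^k-1)}$. Over the Boolean semiring CSS gives no bound, so they introduced Generalized CSS (GCSS), which builds the basis by applying Boolean functions entrywise to the selected columns. They used it only for the semiring.

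There is a good reason to use it over $\gf(2)$ as well. Each row of $\mb A$ is a corrupted word of the linear code generated by $\mb V$, and summing columns accumulates their errors. In the lower bound example of \cite{Dan}, even if $O(k)$ columns are selected, a counting argument shows that a typical column needs $\Omega(k)$ summands, each with an error of its own. A non-linear function could instead \emph{correct} errors. Whether this helps in the worst case is not clear. The code is arbitrary, the errors are adversarial, one set of columns has to serve all rows, and the guarantee must be relative however small $\OPT_k$ is.

\begin{definition}[GCSS with $m$ columns]\label{def:gcss}
A vector in $\zo^d$ is \emph{generated by} $S\subseteq[n]$ if it is obtained by applying a Boolean function entrywise to the columns $(\mb a_j)_{j\in S}$. Let
\[
\Err_j(S):=\min\{|\mb a_j-\mb u|:\mb u\text{ is generated by }S\},\qquad
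\Err(S):=\sum_{j=1}^n\Err_j(S).
\]
Let $\Err^*(S)$ be the minimum of $|\mb A-\mb P\mb Q|$ over $\mb P\in\zo^{d\times k}$ with columns generated by $S$ and $\mb Q\in\zo^{k\times n}$.

The ratio $\rho(k,m)$ is the infimum of all $\alpha$ such that every binary matrix has a set $S$ with $|S|\le m$ and $\Err(S)\le\alpha\OPT_k$. The ratio $\rho^*(k,m)$ is defined in the same way from $\Err^*$.
\end{definition}

Clearly $\rho\le\rho^*$. The ratio $\rho$ is the counterpart of \eqref{eq:real}. The ratio $\rho^*$ is the best achievable by an oblivious basis generation scheme of column dependence size $m$ in the sense of \cite{Dan}, since $k$ truth tables can be supplied as advice.

Throughout, $\log$ has base $2$ and $h(p)=-p\log p-(1-p)\log(1-p)$. For $0<R<1$ define
\begin{equation}\label{eq:sigma}
\sigma(R):=\frac1{2p},\qquad\text{where }0<p<\tfrac12\text{ and }1-h(p)=R.
\end{equation}
So $p$ is the noise level at which the binary symmetric channel has capacity $R$. Our main result is that
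\[
\rho(k,m)\le\sigma(k/m)\qquad\text{for all }m>k\ge1,
\]
and that this is asymptotically tight when $k\to\infty$ and $(m-k)/\log k\to\infty$. Table~\ref{tab} shows the shape of the bound.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Number of columns $m$ & Ratio $\sigma(k/m)$\\\hline
$k+r$, where $r=o(k)$ & $(1+o(1))\frac{k}{2r}\log\frac kr$\\
$2k$ & $4.54\ldots$\\
$5.3k$ & just below $2$\\
$m/k\to\infty$ & $1+(1+o(1))\sqrt{2\ln2\cdot k/m}$\\\hline
\end{tabular}
\caption{The trade-off between columns and error.}\label{tab}
\end{table}

The bound is attained by a deterministic algorithm whose running time is polynomial even when $k$ is large. For the rank-restricted ratio $\rho^*$ we obtain the optimal number of additional columns up to a constant factor, and the first line of Table~\ref{tab} with the same leading constant. We also determine the column dependence size needed over the Boolean semiring, for which \cite{Dan} gave a heuristic lower bound.

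Section~\ref{sec:related} reviews related results. Section~\ref{sec:main} presents the bounds on $\rho$ and the algorithm. Section~\ref{sec:rank} treats $\rho^*$, Section~\ref{sec:bool} treats the Boolean semiring, and Section~\ref{sec:concl} concludes. The remaining sections contain the deferred proofs.

\subsection{Other Related Works}\label{sec:related}

The closest results after \cite{Dan} are the sampling theorems behind the approximation schemes of Ban et al.\ \cite{Ban} and Fomin et al.\ \cite{Fomin}. In our terms they show that $\rho^*(k,m)\le1+\eps$ for some $m=\mathrm{poly}(2^k/\eps)$, in both models. Ban et al.\ have a second scheme for finite fields, which uses linear sketches in place of selected columns.

Known polynomial-time selection algorithms for Hamming error use linear reconstruction, and their ratios grow with $k$. For example, Bringmann, Kolev and Woodruff \cite{BKW} obtain a $\mathrm{poly}(k\log n)$ bicriteria approximation over the reals; see \cite{SWZ,WY} for other entrywise losses. Non-linear reconstruction from selected features is used in practice \cite{BAZ,WC}, but we know of no earlier sharp comparison with low rank approximation.

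Code sparsification \cite{KPS} keeps a few weighted coordinates of a code so as to preserve the weight of every codeword. Basu, Kothari, Meka and Tudose \cite{BKMT} showed that $O(k/\eps^2)$ coordinates suffice for binary linear codes. In that problem the code is given and there is no noise. We do not use these results.

Our main proof combines the exponential weights predictor and its analysis \cite{LW,Vovk,CB} with Ginibre's correlation inequality \cite{Ginibre}. Correlation inequalities have been applied to linear codes before; see \cite{Macris} and the discussion in \cite{Wu}. Our scan of the columns resembles the greedy spanner algorithm \cite{ADDJS}, and its thresholds are updated by Frank--Wolfe steps \cite{FW}. The lower bound uses the argument of the strong converse to the channel coding theorem \cite{Wolfowitz}. The entropy decrement in Section~\ref{sec:rank} follows the idea of the pinning lemma \cite{Montanari,RT}, whose usual form gives additive error.

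\section{Generalized CSS Over $\gf(2)$}\label{sec:main}

The upper bound holds for each column separately, and its sum over the columns can be achieved efficiently.

\begin{theorem}\label{thm:main}
Let $\mb A\in\zo^{d\times n}$ and $m\ge2$.
\begin{enumerate}
\item[(a)] For every $1\le k<m$ and every $\mb B=(\mb b_1,\dots,\mb b_n)\in\zo^{d\times n}$ of rank at most $k$, there is a set $S$ with $|S|\le m$ such that
\[
\Err_j(S)\le\sigma(k/m)\,|\mb a_j-\mb b_j|\qquad\text{for all }j\in[n].
\]
\item[(b)] Given $\mb A$ and $m$, a deterministic algorithm finds in time $\mathrm{poly}(d,n,m)$ a set $S$ with $|S|\le m$, together with its optimal reconstruction, such that
\[
\Err(S)\le\sigma(k/m)\OPT_k\qquad\text{for all }1\le k<m.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le k<m$, $\sigma=\sigma(k/m)$ and $0<\eps<1$. Then
\[
\rho(k,m)-1\ \ge\ (1-\eps)\left(1-\sqrt2\,e^{-\eps^2k/(16\sigma)}\right)(\sigma-1).
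\]
\end{theorem}

If $k\to\infty$ and $(m-k)/\log k\to\infty$, then $\sigma=o(k)$. Taking $\eps=(\sigma/k)^{1/3}$ gives the following.

\begin{corollary}\label{cor:tight}
If $k\to\infty$ and $(m-k)/\log k\to\infty$, then
\[
\rho(k,m)-1=(1-o(1))\,(\sigma(k/m)-1).
\]
\end{corollary}

We first describe the ideas. The lower bound explains the formula. Let the rows be random Hadamard codewords, with repeated coordinates, corrupted at a rate slightly above the $p$ of \eqref{eq:sigma}. Any $m$ columns form a code whose rate exceeds capacity. Almost every other entry is then predicted with error about $1/2$, while the optimal rank-$k$ error per entry is at most about $p$.

For the upper bound we predict the columns one after another. In each row we compute the posterior distribution of the codeword \emph{as if} the earlier columns had passed through a channel with noise level $p$, whatever the true errors are. The standard analysis of this predictor has an additive loss of order $k$ per row, which rules out a relative bound. To remove it, we compare each row with an error-free row. Ginibre's inequality says that no row has a more confident posterior than the error-free one. We may therefore rescale the predictions so that error-free rows are predicted exactly. The losses then acquire weights, and these weights are the same for all rows. Capacity appears in the lower bound on their sum.

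This leads to the following inequality, which is proved in Section~\ref{sec:proof-tech}.

\begin{theorem}\label{thm:tech}
Let $1\le k<m$, let $\mb B$ have rank at most $k$, and put $L_j:=|\mb a_j-\mb b_j|$. Suppose that indices $j_1,\dots,j_{m+1}$ and numbers $0<t_{j_1}\le\dots\le t_{j_{m+1}}$ satisfy
\[
\Err_{j_i}(\{j_1,\dots,j_{i-1}\})\ge t_{j_i}\qquad(1\le i\le m+1).
\]
Then
\begin{equation}\label{eq:tech}
\sigma(k/m)\sum_{i=1}^{m+1}\frac{L_{j_i}}{t_{j_i}}\ \ge\ m+1+\frac1m.
\end{equation}
\end{theorem}

Note that $\Err_j(S)$ is non-increasing in $S$ and vanishes for $j\in S$. It is computable in polynomial time: group the rows by their entries in $S$, and take the majority value of column $j$ in each group.

Given positive thresholds $\mb t=(t_1,\dots,t_n)$, the procedure $\textsc{Scan}(\mb t)$ starts with $S=\emptyset$ and visits the columns in non-decreasing order of $t_j$. It adds $j$ to $S$ whenever $\Err_j(S)>t_j$. If $|S|$ reaches $m+1$, it stops and we say that it \emph{overflows}. If it does not overflow, the final set satisfies $\Err_j(S)\le t_j$ for all $j$. If it does, \eqref{eq:tech} holds for the selected columns.

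The ideal thresholds are $\sigma L_j$, but the $L_j$ are unknown. An overflow certifies that the thresholds of the selected columns are too small on average. Algorithm~\ref{alg} therefore shifts its error budget towards those columns.

\begin{algorithm}
\caption{Selecting at most $m$ columns}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\gamma=1/(5m(m+1))$, $\eta=\gamma^3/n^2$ and $K=n^3/\gamma^4$.
\FOR{$T=\gamma,2\gamma,3\gamma,\dots$}
\STATE $\mb x\leftarrow(1/n,\dots,1/n)$.
\FOR{$K$ rounds}
\STATE $S\leftarrow\textsc{Scan}(T\mb x)$. If there is no overflow, output $S$ and stop.
\STATE Set $z_j=\frac\gamma n+\frac{1-\gamma}{m+1}$ for $j\in S$, and $z_j=\frac\gamma n$ for $j\notin S$.
\STATE $\mb x\leftarrow(1-\eta)\mb x+\eta\mb z$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k<m$ and write $\sigma=\sigma(k/m)$.

(a) Take $t_j=\sigma L_j+\delta$, where $\delta>0$ is so small that no interval $(\sigma L_j,\sigma L_j+\delta]$ contains an integer. Since $\sigma L_j/t_j<1$, Theorem~\ref{thm:tech} excludes an overflow. Hence $\Err_j(S)\le t_j$, and by integrality $\Err_j(S)\le\sigma L_j$.

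(b) The vector $\mb x$ is always a probability vector with entries at least $\gamma/n$. A set output at budget $T$ therefore has $\Err(S)\le T$. The algorithm stops by $T=nd$, when the first scan selects nothing. All numbers are rational, and each update multiplies a common denominator by the integer $1/\eta$. So the running time is polynomial.

Let $\mb B$ be optimal in \eqref{eq:opt}, so that $\sum_jL_j=\OPT_k$. If $\OPT_k=0$, the first scan cannot overflow, and $\Err(S)\le\gamma<1$ gives $\Err(S)=0$.

Otherwise, let $T$ be the largest multiple of $\gamma$ that is at most $\sigma\OPT_k$. Then $T\ge(1-\gamma)\sigma\OPT_k$. It suffices to show that the $K$ scans at this budget cannot all overflow. After an overflow, \eqref{eq:tech} gives
\[
\sum_jL_j\frac{z_j}{x_j}\ \ge\ \frac{(1-\gamma)T}{m+1}\sum_{j\in S}\frac{L_j}{Tx_j}
\ \ge\ (1-\gamma)^2(1+5\gamma)\OPT_k\ \ge\ (1+2\gamma)\OPT_k .
\]
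Consider $F(\mb x):=\sum_jL_j\ln x_j\le0$. We have $|z_j/x_j-1|\le n/\gamma$, and $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. So the update increases $F$ by
\[
\sum_jL_j\ln\Big(1+\eta\Big(\frac{z_j}{x_j}-1\Big)\Big)\ \ge\ \Big(2\gamma\eta-\frac{\eta^2n^2}{\gamma^2}\Big)\OPT_k=\gamma\eta\OPT_k .
\]
Initially $F=-\OPT_k\ln n$. After $K$ overflows it would have increased by at least $n\OPT_k$ and become positive, which is impossible.
\end{proof}

\begin{remark}
Part (a) does not depend on storing large truth tables. The proof of Theorem~\ref{thm:tech} uses only rules that compare the posterior bias $\theta_i$ of \eqref{eq:theta} with a cut-off. So the scan in (a) may be run with these rules alone. If $\mb B=\mb U\mb V$, the reconstruction is then specified by the selected columns in order, the matrix $\mb V$, and one prefix length and one cut-off for each remaining column.
\end{remark}

\section{Generalized CSS With a Basis of Size $k$}\label{sec:rank}

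For a target ratio $\alpha>1$ put
\[
r(\alpha):=\frac{h(1/(2\alpha))}{1-h(1/(2\alpha))}.
\]
Then $\sigma(k/m)\le\alpha$ exactly when $m\ge k+r(\alpha)k$. By Corollary~\ref{cor:tight}, for fixed $\alpha$ and $k\to\infty$, at least $(r(\alpha)-o(1))k$ additional columns are necessary, with or without a rank restriction. The restriction costs at most a constant factor more.

\begin{theorem}\label{thm:rank}
There is a function $c(\alpha)\le37$, with $c(\alpha)\to1$ as $\alpha\to\infty$, such that for all $k\ge1$ and $\alpha>1$,
\[
m\ge k+c(\alpha)r(\alpha)k\quad\Longrightarrow\quad\rho^*(k,m)\le\alpha .
\]
\end{theorem}

In particular, for $0<\eps\le1$, some $O(k/\eps^2)$ columns generate the basis of a $(1+\eps)$-approximate rank-$k$ factorization. At the other end, $r(\alpha)\sim(\log\alpha)/(2\alpha)$ as $\alpha\to\infty$. So Theorem~\ref{thm:rank} and Corollary~\ref{cor:tight} give
\[
\rho^*(k,k+r)=(1+o(1))\,\frac{k}{2r}\log\frac kr\qquad\text{if }r/\log k\to\infty\text{ and }r/k\to0 .
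\]

In the proof we replace each row of $\mb U$ by a random row whose entries in the selected columns of $\mb A$ are the same. If some column is then reconstructed badly, selecting it reduces an entropy. Entropy is not linear in small error rates, so a direct argument does not give a relative bound. We amplify the errors by summing a Poisson number of independent rows; a sum of codewords is still a codeword. Integrating over the Poisson parameter treats all error rates at once. The details are in Section~\ref{sec:proof-rank}.

\section{Generalized CSS Over Boolean Semiring}\label{sec:bool}

The scheme of \cite{Dan} uses $2^k-1$ columns and has ratio $2^k$, with a stated improvement to $2^{k-1}+1$. That paper argues informally that $2^{k/2-1}$ columns should be necessary. In fact its number of columns is exactly optimal, although the ratio need not be exponential. Let $\rho_\vee$ and $\rho^*_\vee$ be the ratios of Definition~\ref{def:gcss} with all products taken over the Boolean semiring.

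\begin{theorem}\label{thm:bool}
If $m<2^k-1$, then $\rho_\vee(k,m)=\rho_\vee^*(k,m)=\infty$. If $m\ge2^k-1$, then $\rho_\vee(k,m)\le2$ and $\rho^*_\vee(k,m)\le3$.
\end{theorem}

The upper bounds are the usual argument with one representative per cluster, and we include them for completeness. For the lower bound we repeat the rows and columns of a complemented identity matrix so that every column type is indispensable, while the distance to Boolean rank $k$ is of lower order. See Section~\ref{sec:proof-bool}.

\section{Conclusion}\label{sec:concl}

When the reconstruction may be non-linear, the trade-off between columns and error over $\gf(2)$ is the capacity curve of the binary symmetric channel. Asymptotically, no code and no error pattern is worse than the Hadamard code with independent noise, and the optimal trade-off can be reached in polynomial time.

Two cases remain unresolved. At a fixed rate $k/m$ we do not know whether $\rho^*(k,m)$ also tends to $\sigma(k/m)$. For $0<m-k=O(\log k)$ we have not determined the leading constant of either ratio. Also, Theorem~\ref{thm:rank} is an existence result, and the polynomial running time applies only to the unrestricted reconstruction.

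\section{Proof of Theorem \ref{thm:tech}}\label{sec:proof-tech}

Renumber the columns so that $j_i=i$. Write $\mb B=\mb U\mb V$, where $\mb V$ has columns $\mb v_j\in\gf(2)^k$. Let $p<1/2$ solve $1-h(p)=k/m$, and put
\[
\tau:=1-2p,\qquad\lambda:=\log\frac{1+\tau}{1-\tau}=\log\frac{1-p}{p}.
\]
Direct substitution gives
\begin{equation}\label{eq:cap}
\log(1+\tau)-p\lambda=1-h(p)=\frac km .
\end{equation}

We represent the first $m+1$ entries $a_i$ of a row of $\mb A$ by the signs $y_i=(-1)^{a_i}$. For $x\in\gf(2)^k$ let $\chi_i(x):=(-1)^{x^T\mb v_i}$. For $y\in\{-1,1\}^{m+1}$ define
\begin{equation}\label{eq:theta}
Z_i(y):=\sum_x\prod_{l\le i}\big(1+\tau y_l\chi_l(x)\big),\qquad
\theta_i(y):=\frac1{Z_{i-1}(y)}\sum_x\chi_i(x)\prod_{l<i}\big(1+\tau y_l\chi_l(x)\big).
\end{equation}
The number $\theta_i(y)\in[-1,1]$ depends only on $y_1,\dots,y_{i-1}$. Moreover,
\begin{equation}\label{eq:rec}
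Z_0(y)=2^k,\qquad Z_i(y)=Z_{i-1}(y)\big(1+\tau y_i\theta_i(y)\big).
\end{equation}

Let $\mb1$ denote the all-ones sign vector. The first lemma is a form of Ginibre's inequality \cite{Ginibre}. We include the standard proof by duplication of variables.

\begin{lemma}\label{lem:gin}
For all $i$ and $y$, $|\theta_i(y)|\le\theta_i(\mb1)$.
\end{lemma}

\begin{proof}
For $s\in\{-1,1\}$, the quantity $Z_{i-1}(\mb1)Z_{i-1}(y)\big(\theta_i(\mb1)+s\theta_i(y)\big)$ equals
\[
\sum_{x,x'}\big(\chi_i(x)+s\chi_i(x')\big)\prod_{l<i}\big(1+\tau\chi_l(x)\big)\big(1+\tau y_l\chi_l(x')\big).
\]
Substitute $x'=x+z$ and write $\zeta_l=y_l\chi_l(z)\in\{-1,1\}$. The sum becomes
\[
\sum_z\big(1+s\chi_i(z)\big)\sum_x\chi_i(x)\prod_{l<i}\Big((1+\tau^2\zeta_l)+\tau(1+\zeta_l)\chi_l(x)\Big).
\]
For fixed $z$, expanding the product gives a combination of characters of $x$ with non-negative coefficients. Each character sums to $0$ or $2^k$. So the whole expression is non-negative for both values of $s$.
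\end{proof}

Define the weights and losses
\[
w_i:=\log\big(1+\tau\theta_i(\mb1)\big)\ge0,\qquad
\Delta_i(y):=w_i-\log\big(1+\tau y_i\theta_i(y)\big).
\]
Below, $\sum_y$ runs over the $d$ rows of $\mb A$, with multiplicity.

\begin{lemma}\label{lem:pred}
For each $i\le m+1$, $\ 2w_i\Err_i(\{1,\dots,i-1\})\le\sum_y\Delta_i(y)$.
\end{lemma}

\begin{proof}
If $w_i=0$, then $\theta_i\equiv0$ by Lemma~\ref{lem:gin}, and both sides vanish. Otherwise put
\[
f(\theta):=\frac12+\frac{\sgn(\theta)\log(1+\tau|\theta|)}{2w_i}.
\]
By Lemma~\ref{lem:gin}, $f(\theta_i(y))\in[0,1]$ for every $y$. Draw $\xi$ uniformly from $[0,1]$, and predict $y_i=1$ exactly when $f(\theta_i(y))\ge\xi$. Since $\sgn(u)\log(1+|u|)\ge\log(1+u)$ for $|u|<1$, the probability of a mistake in row $y$ is
\[
1-f\big(y_i\theta_i(y)\big)\le\frac12-\frac{\log(1+\tau y_i\theta_i(y))}{2w_i}=\frac{\Delta_i(y)}{2w_i}.
\]
For each fixed $\xi$ the prediction is a Boolean function of the first $i-1$ columns. Averaging over $\xi$ proves the lemma.
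\end{proof}

\begin{lemma}\label{lem:tel}
For each $i\le m+1$, $\ \sum_{l\le i}\sum_y\Delta_l(y)\le\lambda\sum_{l\le i}L_l$.
\end{lemma}

\begin{proof}
Fix a row $y$, and let $u^T$ be the corresponding row of $\mb U$. Let $b$ be the number of $l\le i$ with $y_l\ne\chi_l(u)$. Substitute $x+u$ for $x$ in the definition of $Z_i(y)$. The factors become $1+\tau\chi_l(x)$, except for $b$ of them, which become
\[
1-\tau\chi_l(x)\ge2^{-\lambda}\big(1+\tau\chi_l(x)\big).
\]
Thus $Z_i(y)\ge2^{-\lambda b}Z_i(\mb1)$. By \eqref{eq:rec},
\[
\sum_{l\le i}\Delta_l(y)=\log\frac{Z_i(\mb1)}{Z_i(y)}\le\lambda b.
\]
The sum of $b$ over all rows is $\sum_{l\le i}L_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
By the hypothesis and Lemmas~\ref{lem:pred} and~\ref{lem:tel}, every partial sum
\[
G_i:=\sum_{l\le i}(\lambda L_l-2w_lt_l)
\]
is non-negative. As the thresholds are non-decreasing, summation by parts gives
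\begin{equation}\label{eq:abel}
\sum_{i=1}^{m+1}\Big(\lambda\frac{L_i}{t_i}-2w_i\Big)
=\frac{G_{m+1}}{t_{m+1}}+\sum_{i=1}^mG_i\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big)\ge0 .
\end{equation}
The term $x=0$ shows that $Z_{m+1}(\mb1)\ge(1+\tau)^{m+1}$. Hence, by \eqref{eq:rec} and \eqref{eq:cap},
\begin{equation}\label{eq:weights}
\sum_{i=1}^{m+1}w_i=\log\frac{Z_{m+1}(\mb1)}{2^k}\ge(m+1)\log(1+\tau)-k=(m+1)p\lambda+\frac km .
\end{equation}
Combining \eqref{eq:abel} with \eqref{eq:weights} and dividing by $2p\lambda$, we obtain
\[
\frac1{2p}\sum_{i=1}^{m+1}\frac{L_i}{t_i}\ge m+1+\frac{k}{mp\lambda}.
\]
Finally, $p\lambda<\log(1+\tau)<1$ by \eqref{eq:cap}, so the last term is at least $1/m$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $p=1/(2\sigma)$, $\tau=1-2p$ and $q=p(1+\eps\tau)$. By continuity in $\eps$ we may assume that $q$ is rational. We have $p<q<1/2$ and
\begin{equation}\label{eq:q}
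\frac{1-2q}{2q}=\frac{\tau}{2p}\cdot\frac{1-2\eps p}{1+\eps\tau}\ge(1-\eps)(\sigma-1).
\end{equation}

\medskip\noindent\textbf{The matrix.}
Let $n>m$ be a multiple of $2^k$, and let $\mb V$ contain every vector of $\gf(2)^k$ equally often as a column. Choose $\mb A$, with repeated rows, so that a uniformly random row is distributed as $a=x^T\mb V+\nu$. Here $x$ is uniform in $\gf(2)^k$, and the entries of $\nu$ are independent Bernoulli$(q)$ variables, independent of $x$. This is possible because $q$ is rational. Then $\OPT_k\le qnd$.

\medskip\noindent\textbf{The error of any selection.}
By monotonicity it suffices to consider $|S|=m$. Let $\pi$ be the conditional distribution of $x$ given $a_S$, and put $\hat\pi(v)=\sum_x\pi(x)(-1)^{x^Tv}$. For $j\notin S$, the conditional mean of $(-1)^{a_j}$ is $(1-2q)\hat\pi(\mb v_j)$. Therefore
\[
\Err_j(S)=\frac d2\big(1-(1-2q)\,\E|\hat\pi(\mb v_j)|\big).
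\]
With $\beta:=2^{-k}\sum_v\E|\hat\pi(v)|\in[0,1]$, this gives
\begin{equation}\label{eq:lb}
\frac{\Err(S)}{qnd}\ge1+\frac{1-2q}{2q}(1-\beta)-\frac m{qn}.
\end{equation}
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\beta^2\le\E\sum_x\pi(x)^2\le\E\max_x\pi(x).
\]
The right side is the probability that the best guess of $x$ from $a_S$ is correct.

\medskip\noindent\textbf{Bounding the probability of a correct guess.}
Let $D=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. The Chernoff bound gives $\Pr[|\nu_S|<pm]\le e^{-mD}$. For each of the $2^m$ values of $a_S$, exactly one pair $(x,\nu_S)$ leads to a correct guess. So the probability of a correct guess with $|\nu_S|\ge pm$ is at most
\[
2^{m-k}q^{pm}(1-q)^{(1-p)m}=e^{-mD},
\]
where we used $m-k=mh(p)$. Thus $\beta^2\le2e^{-mD}$.

Since $p<q\le2p$, we have $D\ge(q-p)^2/(2q)\ge\eps^2p\tau^2/4$. The inequality $h(p)\ge4p(1-p)$ gives $k/m\le\tau^2$. Hence $mD\ge\eps^2k/(8\sigma)$, and
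\[
\beta\le\sqrt2\,e^{-\eps^2k/(16\sigma)}.
\]
Substituting \eqref{eq:q} and this bound into \eqref{eq:lb}, and letting $n\to\infty$, proves the theorem.\qed

\section{Proof of Theorem \ref{thm:rank}}\label{sec:proof-rank}

Let $\mb B=\mb U\mb V$ be optimal. Let $(a,b)$ be the rows of $\mb A$ and $\mb B$ at a uniformly random index, and put $\ell_j=\Pr[a_j\ne b_j]$. A set $S$ divides the row indices into classes according to the value of $a_S$. Let $(a',b')$ be the rows at a second index, chosen uniformly from the class of the first, and put
\[
q_j(S):=\Pr[a_j\ne b'_j].
\]

It suffices to find a small $S$ with $q_j(S)\le\alpha\ell_j$ for all $j$. Indeed, choose a random representative of each class, and form $\mb P$ by replacing each row of $\mb U$ with the row of its representative. The columns of $\mb P$ are generated by $S$, and $\E|\mb A-\mb P\mb V|=d\sum_jq_j(S)\le\alpha\OPT_k$.

\medskip\noindent\textbf{The selection.}
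Visit the columns in non-decreasing order of $\ell_j$, and keep $j$ if $\mb v_j$ is not spanned by the vectors already kept. The resulting set $S_0$ has at most $k$ elements. Each $\mb v_j$ is spanned by the $\mb v_i$ with $i\in S_0$ and $\ell_i\le\ell_j$.

Start from $S=S_0$. While some $j$ has $q_j(S)>\alpha\ell_j$, add it to $S$. Such a $j$ is not already in $S$, since $q_j(S)=\ell_j$ for $j\in S$. It also has $\ell_j>0$: if $\ell_j=0$, then $a_j=b_j$ is determined by $a_{S_0}$, and $q_j(S)=0$. We now bound the number of additions.

\medskip\noindent\textbf{The potential.}
Fix $0<s\le1$. For $t>0$, draw $N$ from the Poisson distribution with mean $t/2$, and draw $N$ independent copies $(a^{(1)},b^{(1)}),\dots,(a^{(N)},b^{(N)})$ of $(a,b)$. With sums over $\gf(2)$, put
\[
X=\sum_{i\le N}b^{(i)},\qquad Y=\sum_{i\le N}a^{(i)},\qquad
D_S=\big(N,a^{(1)}_S,\dots,a_S^{(N)}\big).
\]
The number of copies with an error in column $j$ is Poisson with mean $t\ell_j/2$, so
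\begin{equation}\label{eq:parity}
\Pr[X_j\ne Y_j]=\tfrac12(1-e^{-t\ell_j})\le t\ell_j/2 .
\end{equation}
Let $J_t=\{j:t\ell_j\le s\}$, and let $H$ denote entropy in bits. Define
\[
\Phi(S):=\int_0^\infty H(X_{J_t}\mid D_S)\,\frac{dt}t\ \ge0 .
\]
The vector $X$ lies in the row space of $\mb V$, so $X_{J_t}$ is determined by $X_{S_0\cap J_t}$. Also $D_{S_0}$ determines $Y_{S_0}$. By \eqref{eq:parity},
\[
H(X_{J_t}\mid D_{S_0})\le\sum_{j\in S_0\cap J_t}h(t\ell_j/2).
\]
Terms with $\ell_j=0$ vanish. In the others, substitute $u=t\ell_j$ and use $h(z)\le z\log(e/z)$. This gives
\begin{equation}\label{eq:start}
\Phi(S_0)\le k\int_0^sh(u/2)\frac{du}u\le ks\Lambda,\qquad\Lambda:=\tfrac12\log\frac{2e^2}s .
\end{equation}

\medskip\noindent\textbf{The decrease in one step.}
Suppose that $j$ is added to $S$. The entropy in the integrand does not increase for any $t$. When $u=t\ell_j\le s$, we have $j\in J_t$, and the entropy decreases by at least the conditional mutual information $I_t:=I(X_j;Y_j\mid D_S)$.

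Resample each of the $N$ rows independently within its class, and let $(X',Y')$ be the new sums. Given $D_S$, this pair is an independent copy of $(X,Y)$. As in \eqref{eq:parity}, $\Pr[Y_j\ne X'_j]=\frac12(1-e^{-tq_j(S)})$. With $g:=(\alpha-1)e^{-\alpha s}$, it follows that
\[
\delta:=\Pr[Y_j\ne X'_j]-\Pr[Y_j\ne X_j]\ge\tfrac12(e^{-u}-e^{-\alpha u})\ge gu/2 .
\]

We bound $I_t$ in two ways. First, it is the relative entropy of the law of $(D_S,Y_j,X_j)$ with respect to the law of $(D_S,Y_j,X_j')$. Pinsker's inequality gives
\[
I_t\ge\frac{2\delta^2}{\ln2}\ge\frac{g^2u^2}{2\ln2}.
\]
Second, $h(z)\ge4z(1-z)$ and the triangle inequality give $H(Y_j\mid D_S)\ge2\Pr[Y_j\ne Y'_j]\ge2\delta$. By \eqref{eq:parity}, $H(Y_j\mid X_j,D_S)\le h(u/2)$. Hence
\[
I_t\ge gu-h(u/2).
\]
Integrating both bounds against $du/u$ over $(0,s]$, we obtain
\begin{equation}\label{eq:drop}
\Phi(S)-\Phi(S\cup\{j\})\ge\max\Big\{\frac{g^2s^2}{4\ln2},\ s(g-\Lambda)\Big\}.
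\end{equation}

\medskip\noindent\textbf{Choosing $s$.}
Take $s=1/(2\alpha)$. By \eqref{eq:start} and the first bound in \eqref{eq:drop}, the number of additions is at most
\[
k\cdot\frac{4e\alpha\ln(4e^2\alpha)}{(\alpha-1)^2}.
\]
For $z\le1/2$ we have $h(z)\ge z\log(2/z)$ and $1-h(z)\le(1-2z)^2$. So $r(\alpha)\ge\frac{\alpha\log(4\alpha)}{2(\alpha-1)^2}$, and the number of additions is at most $8e(1+\ln2)\,r(\alpha)k<37\,r(\alpha)k$.

For large $\alpha$, take instead $s=1/(\alpha\log\alpha)$. Then $g\sim\alpha$ and $\Lambda\sim\frac12\log\alpha$. By the second bound in \eqref{eq:drop}, the number of additions is at most
\[
\frac{k\Lambda}{g-\Lambda}=(1+o(1))\frac{k\log\alpha}{2\alpha}=(1+o(1))\,r(\alpha)k,
\]
where the $o(1)$ depends only on $\alpha$.\qed

\section{Proof of Theorem \ref{thm:bool}}\label{sec:proof-bool}

All products in this section are over the Boolean semiring.

\medskip\noindent\textbf{Lower bound.}
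Let $N$ be a large integer. The matrix $\mb A$ has $N^{k-|T|}$ rows labelled $T$ for every $T\subseteq[k]$, and $N^{|T|}$ columns labelled $T$ for every non-empty $T\subseteq[k]$. An entry is $0$ if its row and column labels are equal, and $1$ otherwise.

For a row labelled $T$, let the row of $\mb U$ be the indicator of $[k]\setminus T$. For a column labelled $T'$, let the column of $\mb V$ be the indicator of $T'$. Their product is $0$ exactly when $T'\subseteq T$. So $\mb U\mb V$ differs from $\mb A$ only in the blocks with $T'\subsetneq T$. Each such block has at most $N^{k-1}$ entries, and hence $\OPT_k\le4^kN^{k-1}$.

If $|S|<2^k-1$, some non-empty label $T$ does not occur in $S$. The rows labelled $T$ and the rows labelled $\emptyset$ agree on $S$, but they differ in every column labelled $T$. Each of these $N^{|T|}$ columns therefore has $\Err_j(S)\ge N^{k-|T|}$. Thus $\Err(S)\ge N^k$, and $\rho^*_\vee\ge\rho_\vee\ge N/4^k$ for every $N$.

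\medskip\noindent\textbf{Upper bound.}
Let $\mb B=\mb U\mb V$ be optimal. For each non-zero vector $v$ that occurs as a column of $\mb V$, select an index $j(v)$ minimizing $|\mb a_j-\mb b_j|$ among those with $\mb v_j=v$. At most $2^k-1$ indices are selected. Let column $j$ of $\mb D$ be $\mb a_{j(\mb v_j)}$, or zero if $\mb v_j=0$. Then $|\mb D-\mb B|\le\OPT_k$, so $|\mb A-\mb D|\le2\OPT_k$.

For each row of $\mb D$ take a nearest vector of the form $u^T\mb V$, breaking ties by a fixed rule, and let $u^T$ be the corresponding row of $\mb P$. The columns of $\mb P$ are generated by the selected columns. Moreover $|\mb D-\mb P\mb V|\le|\mb D-\mb B|\le\OPT_k$, so $|\mb A-\mb P\mb V|\le3\OPT_k$.\qed

\end{document}
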